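# Two data points per task determine a learned-context neural network

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned-context neural network models a family of tasks by one shared network whose input is augmented with a task parameter. We ask how many data points each task must supply for the family to be learned. For logistic, tanh, softplus, SiLU and GELU networks the answer is two. This holds for almost all weights, at every depth, width and task parameter dimension, and for every bounded distribution of the task parameter. The network, this distribution and the noise law are all unknown, and uniqueness holds among all distributions on continuous functions. One point per task is in general not enough. As consequences, the task parameters of generic logistic and tanh networks are recovered up to an affine map, and in parametric classes the distribution of task functions is estimated from $m$ tasks at the rate $m^{-1/2}$. ReLU networks behave differently. With $d_x$ features and $d_\beta$ task parameters they need at least $d_\beta/(d_x+1)$ points per task, and this bound is attained.

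## 1 Introduction

Many populations are easy to observe in breadth and hard to observe in depth. A clinic sees thousands of patients, but each only a few times. No single record reveals the response curve of its owner, yet together the records may reveal which curves occur and how often. That knowledge is the prior needed to predict for the next patient.

Sandnes, Grimstad and Kolbjørnsen (2023) study an architecture intended for this situation, building on Zintgraf et al. (2019). In a *learned-context neural network*, task $j$ has the regression function $h(\cdot,\beta_j)$, where the network $h$ is shared and $\beta_j\in\mathbf R^{d_\beta}$ is an additional input. They prove that a scalar task parameter suffices to approximate any finite set of tasks. Their experiments suggest two further properties: the architecture copes with tasks that have little data, and its task parameters follow the latent properties of the tasks.

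Approximation theory explains neither property, and there is reason to expect trouble with the first. A task with fewer than $d_\beta$ data points cannot locate its own parameter, even when $h$ is known. When $h$ is also unknown, it is natural to guess that more than $d_\beta$ points per task are needed.

We show that two are enough. The proof starts from an observation of Sandnes et al. (2023), that a learned context acts only as a bias in the first layer. It follows that each unit saturates at a rate which is the same for all tasks. For generic weights these rates are rationally independent, and this lets us examine the units separately.

### 1.1 Contributions

Our main result, Theorem 6, states that two noisy points per task determine the entire distribution of task functions of a generic smooth learned-context network. Any competing model that fits the pairs, whatever its architecture, has the same task distribution and the same noise. One point can always be explained by a scalar task parameter, and is insufficient as soon as two tasks cross (Proposition 7).

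We deduce that the true task parameter is a continuous function of the learned one, and an affine function for generic logistic and tanh networks (Theorem 8). We give an estimator that is consistent with two points per task and attains the rate $m^{-1/2}$ in parametric classes (Theorem 9). Finally, we prove a lower bound of $d_\beta/(d_x+1)$ points for ReLU networks (Theorem 10), and show that it is exact for generic wide shallow networks with similar tasks (Theorem 11).

### 1.2 Outline

Section 2 introduces the model and reviews earlier work. Section 3 gives the condition on the weights, and Section 4 proves the main result. Section 5 treats task parameters and estimation, and Section 6 treats ReLU networks. Section 7 discusses the results, and Section 8 concludes.

## 2 Background

### 2.1 Learned-context neural networks

A learned-context network with $K\ge1$ hidden layers and activation $g$ is given by

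$$
z^{(1)}=Ax+u,\qquad z^{(k+1)}=W_{k+1}\,g(z^{(k)})+b_{k+1},\qquad h(x,\beta)=z^{(K+1)}\in\mathbf R. \tag{1}
$$

Here $x\in\mathbf R^{d_x}$, and $u=L\beta+b_1$ is the *task bias*. The widths are arbitrary. Taking $\beta$ to be a one-hot vector gives the context-sensitive networks of Silver et al. (2008).

### 2.2 Multi-task learning with few data points

Features are drawn from a fixed distribution whose support $\mathcal X\subseteq\mathbf R^{d_x}$ has nonempty interior. The support may be bounded.

**Definition 1.** A *task model* $(F,\epsilon)$ consists of the law of a random continuous function $F:\mathcal X\to\mathbf R$ and the law of a noise variable $\epsilon$ with mean zero. Its *$n$-point law* is the law of
$$\big(x_i,\;F(x_i)+\epsilon_i\big)_{i=1}^n,$$
where $F$, the features $x_i$ and the copies $\epsilon_i$ of $\epsilon$ are independent. We say that *$n$ points determine* the model if no other task model has the same $n$-point law.

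The $n$-point law is what one learns from unboundedly many tasks with $n$ points each. Our true model is always $F=h(\cdot,\beta)$, where $\beta$ has a distribution $\pi$ with compact support $\mathcal B$. The competing models are unrestricted.

Sharp results on data per task have mostly concerned a shared linear representation (Tripuraneni et al., 2021; Cai et al., 2026). For halfspaces on a $k$-dimensional linear representation, Aliakbarpour et al. (2024) show that $k+2$ samples per task are necessary and sufficient in the distribution-free setting. Vandermeulen and Scott (2019), from whom we take the word "determine", show that a mixture of $k$ arbitrary distributions is determined by $2k$ samples per group, and in general by no fewer. They reduce this to four for linearly independent components and to two for jointly irreducible ones. These results do not cover a continuum of tasks that depend nonlinearly on their parameter.

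### 2.3 Related identification problems

The closest result is from panel data econometrics. Evdokimov (2010) identifies the model $y=h(x,\beta)+\epsilon$ from two observations per individual when $\beta$ is scalar and $h$ is monotone in $\beta$. He allows $\beta$ to depend on the features, which we do not. Hu and Schennach (2008) treat latent variables through three measurements, assuming that certain integral operators are injective. When $h$ is linear and known, one observation can identify $\pi$ (Beran and Millar, 1994). In functional data analysis, two points per curve give the mean and covariance (Yao et al., 2005), but these do not determine a non-Gaussian law.

A separate literature identifies a *single* network from exact values. An analytic family with $P$ parameters is separated by $2P+1$ generic evaluations (Sontag, 2002; see also Grohs and Trödler, 2026). Fefferman (1994) recovers deep tanh networks one layer at a time, and Vlačić and Bölcskei (2021) use rationally independent weights to split one input into several. Our proof uses relatives of these last two ideas, in a setting where no function is evaluated more than twice.

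## 3 Regular networks

Each of our five activations approaches an affine function at both ends of the real line. For a sign $\sigma=\pm1$ and real $s$,

$$
g(\sigma s)=\kappa_\sigma s+g_\sigma+r(s)\,\psi_\sigma\big(e^{-q(s)}\big), \tag{2}
$$

where $\kappa_-=0$ and the other terms are as follows.

| Activation | $\kappa_+$ | $g_\sigma$ | $q(s)$ | $r(s)$ | $\psi_\sigma(v)$ |
|---|---|---|---|---|---|
| Logistic | 0 | $(1+\sigma)/2$ | $s$ | $1$ | $-\sigma v/(1+v)$ |
| Tanh | 0 | $\sigma$ | $2s$ | $1$ | $-2\sigma v/(1+v)$ |
| Softplus | 1 | 0 | $s$ | $1$ | $\log(1+v)$ |
| SiLU | 1 | 0 | $s$ | $s$ | $-v/(1+v)$ |
| GELU | 1 | 0 | $s^2/2$ | $\frac{s}{\sqrt{2\pi}}\int_0^\infty e^{-sy-y^2/2}dy$ | $-v$ |

In every case $\psi_\sigma(0)=0\ne\psi_\sigma'(0)$. The function $r$ is entire, and is $O(1+|s|)$ on each half-plane $\operatorname{Re}s\ge-C$.

Along the ray $x=te_1$, the pre-activations have the asymptotic slopes
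$$\alpha^{(1)}=Ae_1,\qquad \alpha^{(k+1)}=\kappa_+W_{k+1}(\alpha^{(k)})_+,$$
where $(\cdot)_+$ is the positive part. These slopes do not depend on the task. Let $M$ be the first hidden layer with $\kappa_+(\alpha^{(M)})_+=0$, and let $M=K$ if there is none.

We call the units $\nu$ in layers $1,\dots,M$ *moving*, and write $\sigma_\nu$ for the sign of $\alpha_\nu$. Let $T$ be the part of the network that maps the outputs of layer $M$ to $h$. Let $y^\infty$ be the vector with entries $g_{\sigma_\nu}$, for $\nu$ in layer $M$.

**Definition 2.** The network is *regular* if

1. the numbers $\lambda_\nu=q(|\alpha_\nu|)$ of the moving units are linearly independent over the rationals, and
2. all entries of $W_2,\dots,W_M$ and of $\nabla T(y^\infty)$ are nonzero.

Regularity does not involve $L$, $b_1$ or $\pi$.

**Proposition 1.** *For each of the five activations and every architecture, Lebesgue almost all weights are regular.*

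*Proof.* Draw the weights independently from a Gaussian distribution. Given earlier layers for which $M\ge k$, the vector $\alpha^{(k)}$ has a density. Each of the countably many rational relations therefore has probability zero.

There are finitely many possibilities for $M$ and $y^\infty$. For each of them, $\partial_\nu T(y^\infty)$ is an analytic function of the weights of $T$. It is nonzero when only one path from $\nu$ to the output carries nonzero weights, and the biases place each unit on that path where $g'\neq0$. Hence it vanishes only on a null set. ∎

## 4 Identification from two data points

Let $(G,\epsilon')$ be a task model with the same two-point law as $(F,\epsilon)$. We first remove the noise. Equality of the two-point laws then gives a linear isometry between the two models, and the main work is to show that this isometry respects multiplication.

### 4.1 Removing the noise

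The following is a form of the lemma of Kotlarski (1967), applied at coinciding features as in Evdokimov (2010).

**Proposition 2.** *Suppose that the $n$-point laws agree, where $n\ge2$. Then $\epsilon$ and $\epsilon'$ have the same law, and so do $(F(x_i))_{i\le n}$ and $(G(x_i))_{i\le n}$ for all $x_1,\dots,x_n\in\mathcal X$.*

*Proof.* Write $\varphi$ for characteristic functions. The identity
$$\varphi_{(F(x_i))_i}(t)\prod_i\varphi_\epsilon(t_i)=\varphi_{(G(x_i))_i}(t)\prod_i\varphi_{\epsilon'}(t_i)$$
holds for almost all features, and by continuity on all of $\mathcal X^n$.

Take $x_1=x_2=x$ and $t_i=0$ for $i>2$. Near zero, the ratio $\rho=\varphi_\epsilon/\varphi_{\epsilon'}$ is such that $\rho(t_1)\rho(t_2)$ depends only on $t_1+t_2$. Thus $\rho(t_1)\rho(t_2)=\rho(t_1+t_2)$. The means vanish, so $\rho'(0)=0$, and $\rho=1$ near zero.

The characteristic functions of the two vectors now agree near zero. The first vector is bounded, so their laws agree. Finally, $\varphi_{F(x)}$ is entire and has isolated zeros, which gives $\varphi_\epsilon=\varphi_{\epsilon'}$ everywhere. ∎

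### 4.2 Rigid variables

Let $H$ be the closed complex span in $L^2(\pi)$ of the functions $F(x)^k$, for $x\in\mathcal X$ and $k\ge0$. By Proposition 2, the rule
$$U\big(F(x)^k\big)=G(x)^k$$
preserves inner products. It extends to a linear isometry $U:H\to L^2(\Omega)$, where $\Omega$ is the probability space of $G$. This map sends real functions to real functions. Since $U1=1$, it preserves expectations.

**Definition 3.** A finite vector $\xi$ of real continuous functions on $\mathcal B$ is *rigid* if $p(\xi)\in H$ and $Up(\xi)=p(U\xi)$ for every polynomial $p$.

Each $F(x)$ with $x\in\mathcal X$ is rigid. Rigidity of a vector asks for more than rigidity of its entries, because it includes their products. Our aim is to show that the vector $u$ is rigid.

Let $P$ be the orthogonal projection onto $H$. For $k\ge1$, define the *defect*
$$D_k(\xi)=\Big((I-P)\xi^k,\;\;UP\xi^{k+1}-(UP\xi)(UP\xi^k)\Big).$$
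This is a continuous polynomial map from the complex space $C(\mathcal B)$ to $L^2(\pi)\times L^1(\Omega)$. A real scalar $\xi$ is rigid exactly when all its defects vanish.

**Proposition 3.**

*(a) If $\xi$ is rigid, then $U\xi$ has the same law as $\xi$. For every continuous $\phi$ on the range of $\xi$, we have $\phi(\xi)\in H$ and $U\phi(\xi)=\phi(U\xi)$. In particular, real continuous functions of $\xi$ form rigid vectors.*

*(b) Uniform limits of rigid scalars are rigid.*

*(c) If $h$ is real analytic, then $h(x,\cdot)$ is rigid for every $x\in\mathbf R^{d_x}$.*

*Proof.* (a) The vectors $\xi$ and $U\xi$ have the same moments, and $\xi$ is bounded, so they have the same law. Now approximate $\phi$ uniformly by polynomials on the range of $\xi$.

(b) The defects are continuous.

(c) Since $\mathcal B$ is compact, $x\mapsto h(x,\cdot)$ is analytic with values in $C(\mathcal B)$. Its defects are analytic and vanish on the interior of $\mathcal X$, so they vanish everywhere. ∎

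### 4.3 Splitting a layer

The next result turns a family of rigid scalars into one rigid vector.

**Proposition 4.** *Let $Q,E_1,\dots,E_N$ be real continuous functions on $\mathcal B$. Let $\Phi$ be real analytic near $0\in\mathbf R^N$, with $c_\nu=\partial_\nu\Phi(0)\neq0$ for every $\nu$. Suppose that*
$$\xi_w=Q+\Phi(w_1E_1,\dots,w_NE_N)$$
*is rigid for all small $w\in\mathbf R^N$. Then $(Q,E_1,\dots,E_N)$ is rigid.*

*Proof.* We may assume $\Phi(0)=0$. In multi-index notation, write
$$\Phi(w)=\sum_{j\ne0}\Phi_jw^j,\qquad e^{s\Phi(w)}=\sum_jp_j(s)w^j.$$
The polynomial $p_j$ has degree $|j|$ and leading coefficient $c^j/j!\neq0$.

By Proposition 3(a), $e^{s\xi_w}$ lies in $H$. So does its Taylor coefficient $p_j(s)e^{sQ}E^j$. Since $p_j$ has finitely many zeros, continuity gives $e^{sQ}E^j\in H$ for all $s$. Hence $Q^kE^j\in H$ for all $k$ and $j$.

We have $\|U(Q^kE^j)\|_2\le C^{k+|j|}$ for some $C$. Thus, almost surely, $|U(Q^kE^j)|\le Z(2C)^{k+|j|}$ for all $k$ and $j$, with a finite random $Z$. In particular,
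$$V_j(s)=\sum_k\frac{s^k}{k!}\,U(Q^kE^j)$$
is almost surely an entire function of $s$. The identity $Ue^{s\xi_w}=e^{sU\xi_w}$ reads
$$\sum_jp_j(s)V_j(s)\,w^j=\exp\Big(s\,UQ+s\sum_{j\neq0}\Phi_j\,U(E^j)\,w^j\Big).$$
Almost surely, this holds for all rational $s$ and all small rational $w$, and both sides are holomorphic for $s\in\mathbf C$ and small $w$. Fix such a sample point. Comparing coefficients of $w^j$ gives
$$e^{-sUQ}\,V_j(s)=\frac{\tilde p_j(s)}{p_j(s)},$$
where $\tilde p_j$ is a polynomial of degree at most $|j|$, whose coefficient of $s^{|j|}$ is $c^j(UE)^j/j!$.

The left side is entire, and the right side tends to $(UE)^j$ at infinity. By Liouville's theorem, $V_j(s)=e^{sUQ}(UE)^j$. Expanding in $s$ gives $U(Q^kE^j)=(UQ)^k(UE)^j$. ∎

### 4.4 Decoupling the units

Proposition 4 needs one free variable per unit, while the ray $x=te_1$ offers only one variable in total. We now create the others.

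Write the pre-activation of a moving unit as $\alpha_\nu t+R_\nu$ and its output as $\kappa_+(\alpha_\nu)_+t+Y_\nu$. Put $s_\nu=|\alpha_\nu|t+\sigma_\nu R_\nu$. Equations 1 and 2 give

$$
\begin{aligned}
R^{(1)}&=u,\qquad R^{(k+1)}=W_{k+1}Y^{(k)}+b_{k+1}\quad(k<M),\\
Y_\nu&=\kappa_{\sigma_\nu}R_\nu+g_{\sigma_\nu}+r(s_\nu)\,\psi_{\sigma_\nu}\!\big(w_\nu\, e^{q(|\alpha_\nu|t)-q(s_\nu)}\big),
\end{aligned}\tag{3}
$$

with $w_\nu=w_\nu(t)=e^{-\lambda_\nu t^\gamma}$. Here $\gamma=2$ for GELU and $\gamma=1$ otherwise.

Now regard the $w_\nu$ in Equation 3 as free variables, and set $\xi(t,w)=T(Y^{(M)})$. If $M=K$, then $T$ is affine. If $M<K$, then $Y^{(M)}$ is the whole output of layer $M$. In both cases, $\xi(t,w(t))$ differs from $h(te_1,\cdot)$ by a number that does not depend on $\beta$. It is therefore rigid, by Proposition 3(c).

**Proposition 5.** *Let the network be regular. Put $\omega(t)=1+|t|$ if $\gamma=1$, and $\omega(t)=e^{C|t|}$ with $C$ large if $\gamma=2$. There is $\delta>0$ such that $\xi(t,w)$ is rigid for all real $t\ge0$ and all real $w$ with $|w|_\infty<\delta/\omega(t)$. The $R_\nu$ are uniformly bounded on this set.*

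*Proof.* Let $t$ range over $\mathbf C$ if $\gamma=1$, and over $\operatorname{Re}t\ge0$ if $\gamma=2$. Let $w$ be complex, with $|w|_\infty<\delta/\omega(t)$.

At $w=0$, each $R_\nu$ is a real affine function of $\beta$ that does not depend on $t$. Suppose that $R_\nu$ is within distance one of this value. Then $r(s_\nu)=O(1+|t|)$. The exponential in Equation 3 is bounded if $\gamma=1$, and equals $e^{-\alpha_\nu tR_\nu-R_\nu^2/2}$ if $\gamma=2$. For large $C$, the last term of $Y_\nu$ is therefore $O(\delta)$.

By induction over the layers, a small $\delta$ keeps every $R_\nu$ and $Y_\nu$ within $O(\delta)$ of its value at $w=0$. If $M<K$, that value of $Y^{(M)}$ is $y^\infty$, near which $T$ is holomorphic. Thus $\xi$ is bounded and holomorphic, with values in $C(\mathcal B)$.

Apply a continuous linear functional to a defect $D_k(\xi(t,w))$. The result is a bounded holomorphic function, and Cauchy's estimates give
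$$f(t,w)=\sum_jf_j(t)w^j,\qquad |f_j(t)|\le B\,\big(\omega(t)/\delta\big)^{|j|}.$$
For large real $t$, the point $w(t)$ lies in the domain and $f(t,w(t))=0$. We must show that every $f_j$ is zero.

Otherwise, choose $j_0$ to minimize $\lambda\cdot j$ among the indices with $f_j\not\equiv0$. The $\lambda_\nu$ are positive and rationally independent, so the minimizer exists and is unique. Moreover, there is $c>0$ such that $\lambda\cdot(j-j_0)\ge2c|j|$ whenever $\lambda\cdot j>\lambda\cdot j_0$. For large real $t$ we have $\omega(t)/\delta\le e^{ct^\gamma}$. Dividing $f(t,w(t))=0$ by $w(t)^{j_0}$ then gives

$$
|f_{j_0}(t)|\le B\sum_{j\neq0}e^{-c|j|t^\gamma}=O\big(e^{-ct^\gamma}\big). \tag{4}
$$

If $\gamma=1$, then $f_{j_0}$ is entire with polynomial growth. It is a polynomial, and Equation 4 forces it to be zero.

If $\gamma=2$, then $f_{j_0}(t)=O(e^{a|t|})$ on the right half-plane, for some $a\geq0$. The function
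$$\tilde f(\zeta)=f_{j_0}(\zeta^{2/3})\exp(-2a\zeta^{2/3})$$
is then bounded on $\operatorname{Re}\zeta\ge0$. By Equation 4, it is $O(\exp(-c\zeta^{4/3}))$ on the positive axis. For any $b>0$, the Phragmén–Lindelöf principle shows that $e^{b\zeta}\tilde f(\zeta)$ is bounded in both quadrants. A second application, in the half-plane, bounds it by $\sup|\tilde f|$. Letting $b\to\infty$ gives $\tilde f=0$.

Both cases contradict the choice of $j_0$. Hence all defects vanish. ∎

### 4.5 The main result

**Theorem 6.** *Let $h$ be a regular learned-context network with logistic, tanh, softplus, SiLU or GELU activation. For every $d_\beta$, every compactly supported $\pi$ and every noise law with mean zero, two points determine the task model.*

*Proof.* We first simplify Equation 3 to the form

$$
Y_\nu=\kappa_{\sigma_\nu}R_\nu+g_{\sigma_\nu}+\chi_\nu\big(w_\nu\,\phi_\nu(R_\nu)\big), \tag{5}
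$$

while keeping $T(Y^{(M)})$ rigid for all small real $w$. Here $\chi_\nu$ is to be analytic with $\chi_\nu(0)=0\ne\chi_\nu'(0)$, and $\phi_\nu$ is to be continuous and injective on the range of $R_\nu$. We use Proposition 5 in three cases.

- For the logistic, tanh and softplus activations, take $\chi_\nu=\psi_{\sigma_\nu}$ and $\phi_\nu(R)=e^{-q(\sigma_\nu R)}$.
- For SiLU, replace $w$ by $w/t$ and let $t\to\infty$. The recursion converges uniformly on $\mathcal B$ to Equation 5, with $\chi_\nu(v)=-|\alpha_\nu|v$ and $\phi_\nu(R)=e^{-\sigma_\nu R}$. Proposition 3(b) preserves rigidity.
- For GELU, fix $t$ so large that every $s_\nu\ge1$. Take $\chi_\nu(v)=-v$ and $\phi_\nu(R_\nu)=e^{q(|\alpha_\nu|t)}s_\nu\Pr(Z>s_\nu)$, with $Z$ standard normal. The function $s\Pr(Z>s)$ is strictly decreasing for $s\ge1$.

We now show, by downward induction on $k\le M$, that the vector $R^{(k)}$ is rigid for all small values of the variables $w_\nu$ in the layers before $k$. It depends on no other variables.

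Let $k=M$. Fix the earlier variables, and put $E_\nu=\phi_\nu(R_\nu)$ for $\nu$ in layer $M$. As a function of the variables in this layer, $T(Y^{(M)})$ has the form $Q+\Phi\big((w_\nu E_\nu)_\nu\big)$. If $M=K$, then $Q$ collects the first two terms of Equation 5 and $\Phi(v)=\sum_\nu(\partial_\nu T)\chi_\nu(v_\nu)$. If $M<K$, then $Q=0$ and $\Phi(v)=T(y^\infty+\chi(v))$.

By regularity, all first derivatives of $\Phi$ at zero are nonzero. Proposition 4 shows that $E$ is rigid. The vector $R^{(M)}$ is a continuous function of $E$, so it is rigid too.

Suppose next that $R^{(k+1)}$ is rigid. Its first entry is a rigid scalar, and is an affine function of $Y^{(k)}$ with nonzero coefficients. The argument just given for affine $T$ shows that $R^{(k)}$ is rigid.

The induction ends at $R^{(1)}=u$. Write $F(x)=\bar h(Ax+u)$, where $\bar h$ is continuous. By Proposition 3(a), $Uu$ has the same law as $u$, and for each $x\in\mathcal X$,
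$$G(x)=UF(x)=\bar h(Ax+Uu)\quad\text{almost surely.}$$
By continuity this holds for all $x$ simultaneously. Hence $G$ and $F$ have the same law. The noise laws agree by Proposition 2. ∎

Some condition on the weights is necessary, as Appendix A shows. The number two cannot be lowered either. We say that two tasks *cross* if their difference takes both signs on $\mathcal X$.

**Proposition 7.** *The one-point law of $(F,\epsilon)$ is also that of a task model with a scalar task parameter. If two tasks in $\mathcal B$ cross, then the two models differ.*

*Proof.* Let $G(x)$ be the $V$-quantile of $F(x)$, where $V$ is uniform on $(0,1)$. Then $G(x)$ has the law of $F(x)$. The function $G$ is continuous, because
$$|G(x)-G(x')|\le\max_{\beta\in\mathcal B}|h(x,\beta)-h(x',\beta)|.$$
Two independent copies of $G$ never cross. If two tasks in $\mathcal B$ cross, then two independent copies of $F$ do so with positive probability. ∎

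## 5 Task parameters and estimation

### 5.1 A well-behaved task parameter space

Theorem 6 implies that a model which fits the pairs cannot hide the latent properties of the tasks in an arbitrary code.

**Theorem 8.** *In the setting of Theorem 6, let $L$ have full column rank. Let $h'$ be jointly continuous, let $\beta'\sim\pi'$ have any dimension, and suppose that $(h'(\cdot,\beta'),\epsilon')$ has the true two-point law. Then there is a continuous map $\tau:\operatorname{supp}\pi'\to\mathcal B$ that carries $\pi'$ to $\pi$ and satisfies*
$$h'(\cdot,\beta')=h(\cdot,\tau(\beta'))\quad\text{on }\mathcal X.$$
*If $h$ and $h'$ are regular logistic or tanh networks, possibly of different architectures, then $\tau$ is the restriction of an affine map.*

*Proof.* The map $\beta\mapsto h(\cdot,\beta)|_{\mathcal X}$ is injective. Indeed, if two parameters gave the same function, then for a distribution on these two points the space $H$ would contain only constants. But the proof of Theorem 6 shows that $H$ contains the entries of $u$.

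This map is therefore a homeomorphism from $\mathcal B$ onto a compact subset of $C(\mathcal X)$. By Theorem 6, that subset contains $h'(\cdot,\beta')$ almost surely, and hence for every $\beta'\in\operatorname{supp}\pi'$. Composing with the inverse map gives $\tau$.

For logistic and tanh networks we have $M=1$. For large $t$,
$$h(te_1,\beta)=\sum_j\Phi_j\exp\Big(-\sum_\nu j_\nu\, q(\sigma_\nu u_\nu)\Big)e^{-(\lambda\cdot j)t},$$
where the $\Phi_j$ do not depend on $\beta$, and $\Phi_{e_\nu}\ne0$. The network $h'$ has a similar expansion. By analyticity the two functions agree on the ray, so their coefficients of $e^{-\lambda_\nu t}$ agree.

By rational independence, each side contributes exactly one term to this coefficient. Its index does not depend on the task. Taking logarithms of absolute values shows that $u_\nu$ is an affine function of $\beta'$. Since $L$ has full column rank, so is $\beta$. ∎

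In the affine case, a linear regression reads the true task parameter off the learned one. If $\pi$ is not supported on a hyperplane, the learned parameter must have dimension at least $d_\beta$.

### 5.2 Effect of the number of tasks

Assume now that $\mathcal X$ is compact and that the feature distribution is known. Let $\Psi$ denote the characteristic function of the two-point law of a task model. We view it as an element of $L^2$ of the standard Gaussian measure. Let $\hat\Psi_m$ be its empirical version from $m$ independent tasks with two points each. Our estimator is a measurable minimizer of $\|\Psi-\hat\Psi_m\|$ over a class of task models.

We consider both general and parametric classes. In a *parametric class*, $h$ has a fixed architecture with one of the five activations, and the noise is Gaussian. The task parameter is the output of an analytic network applied to a bounded random seed with a fixed law. The vector $\theta\in\mathbf R^D$ collects the weights of both networks and the noise scale, and ranges over a compact set $\Theta$.

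We write $\mathcal W(\theta,\theta')$ for the $\infty$-Wasserstein distance between the corresponding laws of $F$, with respect to the uniform norm on $\mathcal X$.

**Theorem 9.**

*(a) Let the true model satisfy the assumptions of Theorem 6. Over any weakly compact class of task models that contains it, the estimator converges weakly to it, almost surely.*

*(b) In a parametric class, for almost every true value $\theta^*\in\Theta$ there is $C<\infty$ such that, for all $m$,*
$$\mathbf E\,\mathcal W(\hat\theta_m,\theta^*)^2\le C/m.$$

*Proof.* Let $\Psi^*$ be the true characteristic function. Then $\hat\Psi_m\to\Psi^*$ almost surely, and $\mathbf E\|\hat\Psi_m-\Psi^*\|^2\le1/m$. The fitted $\Psi$ is within $2\|\hat\Psi_m-\Psi^*\|$ of $\Psi^*$.

(a) The function $\Psi$ depends continuously on the model. Every limit point of the estimators therefore has the true two-point law, and Theorem 6 applies.

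(b) For complex $\theta$ near a real point, the characteristic function at frequency $\zeta$ is holomorphic in $\theta$ and bounded by $\exp(C|\zeta|+|\zeta|^2/8)$. Hence $\theta\mapsto\Psi(\theta)$ is real analytic on $\mathbf R^D$.

Let $k$ be the largest rank of its derivative. Choose a continuous real linear map $\Pi$ into $\mathbf R^k$ such that $\Pi\Psi$ has rank $k$ at one point. By analyticity it has rank $k$ almost everywhere, so preimages of null sets under $\Pi\Psi$ are null. By Sard's theorem and Proposition 1, almost every $\theta^*$ has a regular network and is mapped to a regular value of $\Pi\Psi$. Fix such a $\theta^*$, and let
$$\mathcal Z=\{\theta\in\mathbf R^D:\Psi(\theta)=\Psi^*\}.$$

Near any $\theta_1\in\mathcal Z$, the map $\Pi\Psi$ is a submersion. By maximality of $k$, the derivatives of $\Psi$ and $\Pi\Psi$ have the same kernel there. Thus the local level set of $\Pi\Psi$ through $\theta_1$ lies in $\mathcal Z$, and near $\theta_1$,
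$$\operatorname{dist}(\theta,\mathcal Z)\le C\,\|\Psi(\theta)-\Psi^*\|.$$
Finitely many such neighborhoods cover $\mathcal Z\cap\Theta$. On the rest of $\Theta$, the norm on the right is bounded away from zero. The inequality therefore holds on all of $\Theta$, with a larger $C$.

By Theorem 6, every point of $\mathcal Z$ gives the true task model. Coupling two models through the same seed gives $\mathcal W(\theta,\theta')\le C|\theta-\theta'|$ on bounded sets. Hence $\mathcal W(\hat\theta_m,\theta^*)\le C\|\hat\Psi_m-\Psi^*\|$, which proves the claim. ∎

The proof also gives a guarantee for hold-out tasks. Suppose that the noise scale is bounded away from zero on $\Theta$. The same coupling bounds the expected Kullback–Leibler divergence between the true and fitted $N$-point laws by $CN/m$. By the chain rule, sequential prediction on a new task has an average excess log loss of $O(1/m)$ per point. This holds for every $N$, although no training task had more than two points.

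## 6 ReLU networks

Softplus, SiLU and GELU are often treated as interchangeable with ReLU. For the present question they are not. The lower bound uses a classical fact from tomography, that finitely many projections leave some signed measures invisible (see Smith et al., 1977).

**Theorem 10.** *Let $h$ be any ReLU network, with or without skip connections. Suppose that $\pi$ has a density bounded away from zero on a nonempty open set on which $\beta\mapsto h(\cdot,\beta)|_{\mathcal X}$ is injective. If*
$$n(d_x+1)<d_\beta,$$
*then $n$ points do not determine the task model. This remains true when $h$ is known and there is no noise.*

*Proof.* The function $h$ is continuous, and is affine on each cell of a finite arrangement of hyperplanes $a_i\cdot x+l_i\cdot\beta+c_i=0$. For each set of $d_x+1$ hyperplanes with linearly independent $l_i$, fix a nontrivial relation $\sum\rho_ia_i=0$. Then $\sum\rho_i(l_i\cdot\beta+c_i)$ is a nonconstant affine function of $\beta$. Choose a point of the given open set at which none of these functions vanishes, and let $O$ be a small ball around it.

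If all hyperplanes of such a set met $\{x\}\times O$, the corresponding function would be at most a constant times the radius at the center of $O$. This is impossible for a small ball. Hence, for every $x$, the vectors $l_i$ of the hyperplanes that meet $\{x\}\times O$ span at most $d_x$ dimensions.

Across hyperplane $i$, the gradient of $h(x,\cdot)$ changes by a multiple of $l_i$. The gradients of $h(x,\cdot)$ on $O$ therefore span at most $d_x+1$ dimensions. They belong to a finite set that does not depend on $x$. Since $n(d_x+1)<d_\beta$, there are finitely many nonzero vectors $v_1,\dots,v_J$ such that each map $\beta\mapsto(h(x_i,\beta))_{i\le n}$ is constant in one of these directions on $O$.

Let $\eta\neq0$ be smooth with compact support in $O$, and put $\mu=\partial_{v_1}\cdots\partial_{v_J}\eta$. Its Fourier transform shows that $\mu\ne0$. Its integral against any continuous function of $(h(x_i,\beta))_{i\le n}$ is zero. Adding a small multiple of $\mu$ to $\pi$ thus gives a probability distribution with the same $n$-point law. By injectivity, it gives a different law of $F$. ∎

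The bound counts each data point as $d_x+1$ numbers. This much information can be extracted, because a vertex of the graph of $F$ has $d_x+1$ coordinates. The second step below is a local form of the vertex formula of Brion (1988).

**Theorem 11.** *Let $\mathcal X=\mathbf R^{d_x}$, and let*
$$h(x,\beta)=c_0+\sum_{k=1}^Nc_k(a_k\cdot x+u_k)_+,\qquad u=L\beta+b_1,\qquad N\ge2d_\beta+d_x.$$
*For almost all weights and almost all $\beta_0$, there is a ball around $\beta_0$ with the following property. For every $\pi$ supported in the ball and every noise law with mean zero, the task model is determined by*
$$n=\max\big\{2,\;\lceil d_\beta/(d_x+1)\rceil\big\}$$
*points.*

*Proof.* Put $u^0=L\beta_0+b_1$ and $v=u-u^0$. Generically, all $c_k$ are nonzero, any $d_x$ of the hyperplanes $a_k\cdot x+u_k^0=0$ meet in exactly one point, and no $d_x+1$ of them meet. Choose the ball so that $|v|_\infty\le\delta$, with $\delta$ small. Let $(G,\epsilon')$ have the same $n$-point law. Proposition 2 and the construction of $U$ apply unchanged.

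*Step 1: the competitor uses the same network.* Take a short segment that crosses hyperplane $k$ and no other, parametrized by $s=a_k\cdot x+u_k^0\in[-s_0,s_0]$. We may assume that $\delta<s_0$, and that no other unit changes sign on the segment when $|v|_\infty\le\delta$.

Put $\phi_s=(s+v_k)_+$. Each difference $\phi_s-\phi_{s'}$ is a fixed affine function of two values of $F$. It therefore lies in $H$, and $U$ preserves its law. Since $\phi_{-s_0}=0$ and $\phi_{s_0}=s_0+v_k$, we find that $Uv_k$ has the law of $v_k$, that $U\phi_s\ge0$, and that $U\phi_s\ge s+Uv_k$. Also
$$\mathbf E\,U\phi_s=\mathbf E\,\phi_s=\mathbf E\,(s+Uv_k)_+.$$
Hence $U\phi_s=(s+Uv_k)_+$. For $|s|>s_0$ this follows from linearity.

Summing over the units shows that $G$ is given by the same network, with task bias $Uu$. This bias satisfies $|Uu-u^0|_\infty\le\delta$. By linearity it lies in the affine space $b_1+\operatorname{range}L$.

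*Step 2: each data point reads one vertex.* Let $S$ be a set of $d_x$ units. Near their common vertex, use the coordinates $s_k=a_k\cdot x+u_k^0$, for $k\in S$. There,
$$F=\ell(s)+Y_S+\sum_{k\in S}c_k(s_k+v_k)_+.$$
Here $\ell$ is a fixed affine function, and $Y_S$ is the sum of $c_ku_k$ over the units outside $S$ that are active at the vertex. For real $\eta\neq0$, as distributions in $s_k$,
$$\partial_k(\partial_k-\mathrm i\eta c_k)\,e^{\mathrm i\eta c_k(s_k+v_k)_+}=\mathrm i\eta c_k\,\delta_{-v_k}.$$
The product of these operators over $k\in S$ thus maps $e^{\mathrm i\eta(F-\ell)}$ to a fixed nonzero multiple of $e^{\mathrm i\eta Y_S}\delta_{-v_S}$. Integrating by parts, for every $\zeta\in\mathbf R^{d_x}$ we obtain a smooth compactly supported $\phi$ such that
$$e^{\mathrm i(\eta Y_S+\zeta\cdot u_S)}=\int\phi(x)\,e^{\mathrm i\eta F(x)}\,dx\qquad\text{whenever }|v|_\infty\le\delta.$$
Multiply $n$ such identities and take expectations. By Proposition 2 and continuity of characteristic functions, the joint law of $(u_{S_i},Y_{S_i})_{i\le n}$ is the same for $u$ and $Uu$.

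*Step 3: $n$ vertices determine the task bias.* Regard the $u_k$ and $Y_S$ as linear forms on $\mathbf R^N$. Let $V$ be a space of forms with $\dim V<d_\beta$. We show that some vertex adds $d_x+1$ dimensions to $V$.

Choose a set $S'$ of $d_x-1$ units whose forms $u_k$ are independent modulo $V$, and let $V'$ be the span of $V$ and these forms. Their hyperplanes meet in a line. The other $J=N-d_x+1$ hyperplanes cut this line into $J+1\ge2d_\beta+2$ intervals. Let $Y_0,\dots,Y_J$ be the sums of $c_ku_k$ over the active units outside $S'$ on these intervals, in order. The forms of the vertex between intervals $i-1$ and $i$ have the same span as $u_{S'}$, $Y_{i-1}$ and $Y_i$.

The differences $Y_i-Y_{i-1}$ are nonzero multiples of the forms $u_k$ with $k\notin S'$. Hence the $Y_i$ have rank $J-\dim V$ modulo $V'$, and satisfy at most $d_\beta$ independent relations there. There are $d_\beta+1$ disjoint pairs of consecutive $Y_i$, so one pair is independent modulo $V'$. Its vertex adds $d_x+1$ dimensions.

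Repeating this, we find $n$ vertices whose forms have rank at least $d_\beta$. For fixed $c_k$, only finitely many families of forms can arise. For almost every $L$, each such family of rank at least $d_\beta$ is injective on the range of $L$. By Steps 1 and 2, $u$ and $Uu$ then have the same law. ∎

For $L$ of full column rank, Step 1 shows that distinct parameters in the ball give distinct tasks, by the argument used for Theorem 8. Theorem 10 therefore applies to these networks. When $d_\beta>d_x+1$ and $\pi$ has a positive continuous density on the ball, the number of points needed is exactly $\lceil d_\beta/(d_x+1)\rceil$.

## 7 Summary and discussion

The data needed to locate one task and the data needed to learn the family of tasks are different quantities. The first grows with $d_\beta$. For generic smooth networks, the second is two points per task. The tail of each unit has its own decay rate, which is common to all tasks, and the proof uses these rates to tell the units apart. ReLU units have no such tails, and for them the requirement grows linearly with $d_\beta$.

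The results concern methods that fit the law of the data, and so average over the task parameter. They give no guarantee for the joint minimization over shared and task parameters used by Sandnes et al. (2023). With two points per task and $d_\beta=2$, straight lines already attain zero training error, whatever the true tasks are.

Several limits should be kept in mind. The task parameter is bounded, so truncated Gaussian distributions are covered and Gaussian ones are not. Features and noise are independent of the task. The proof uses analytic continuation, and we have no useful bound on the constant in Theorem 9, which may grow quickly with the size of the network. We do not show that the estimator can be computed efficiently. The positive results do not cover skip connections, and the ReLU bound is shown to be exact only for one hidden layer and similar tasks.

## 8 Conclusion

For almost every learned-context network with one of five standard smooth activations, two noisy data points per task determine the distribution of task functions. The number does not depend on the size of the network or the dimension of the task parameter. A model that fits the pairs has thereby learned the prior for tasks of any size, and its task parameters determine the true ones.

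## Appendix A. Exceptional weights

Let $d_x=1$ and $h(x,\beta)=\sum_{k=1}^{d_\beta}g(x+\beta_k)$, with logistic $g$. All slopes are equal, so the network is not regular. With $v=e^{-x}$,
$$h=d_\beta-\frac{vP'(v)}{P(v)},\qquad P(v)=\prod_k\big(v+e^{\beta_k}\big)=v^{d_\beta}+\sum_{k<d_\beta}p_kv^k.$$
The task function determines $P$. Near a point with distinct $\beta_k$, the coefficients $p$ are local coordinates.

Any $n$ values of $h$ depend on $p$ only through the $2n$ linear forms with coefficients $(v_i^k)_k$ and $(kv_i^{k-1})_k$. Every linear combination $\zeta$ of these sequences satisfies a linear recurrence of order $2n$. If $4n<d_\beta$, it is therefore a zero of the nonzero homogeneous polynomial
$$\Delta(\zeta)=\det(\zeta_{k+l})_{k,l=0}^{2n}.$$

For a nonzero smooth bump function $\eta$, the function $\mu=\Delta(\partial_p)\eta$ is nonzero, and its Fourier transform vanishes at all such $\zeta$. Adding a small multiple of $\mu$ to a positive continuous density changes the law of $F$ but not the $n$-point law. For such distributions, this network needs at least $d_\beta/4$ points per task.
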